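\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\TN}{\mathrm{TN}}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\newcommand{\src}{\mathsf s}
\newcommand{\snk}{\mathsf t}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\girth}{girth}

\title{Minimality of Tensor Network Ranks on Graphs with Cycles}
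\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A tuple of bond dimensions is minimal if it represents some tensor that no smaller tuple on the same graph represents. Jovcheva, Seynnaeve, and Vannieuwenhoven characterised minimality on trees by local inequalities. We prove that, over any infinite field, the same inequalities characterise minimality on every graph of girth greater than $4\lceil\log_n R\rceil$, where all physical dimensions are at least $n\ge2$ and all bond dimensions are at most $R$. This girth bound is optimal up to a factor of two. For arbitrary graphs and dimensions, we give cut inequalities that are necessary and, in characteristic zero, sufficient for minimality, each up to a factor depending only on the number of vertices. Under either sufficient condition, minimality holds for generic tensors in the network.
\end{abstract}

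\maketitle

\section{Introduction}
A tensor network stores a large tensor as a contraction of small tensors placed at the vertices of a graph. Its storage and contraction costs are governed by the \textit{bond dimensions} on the edges, so one wants these to be no larger than the represented tensors require. On a tree, Jovcheva, Seynnaeve, and Vannieuwenhoven \cite{JSV25} showed that there is only one source of redundancy: a bond whose dimension exceeds the product of the other dimensions at one of its endpoints. Tuples with no such bond are called \textit{admissible}.

Many formats in use, including tensor rings and projected entangled pair states, are not trees. This leads to the question: \textit{which bond dimensions are free of redundancy when the graph has cycles?}

\begin{example}\label{ex:triangle}
Give a triangle physical dimensions $(2,2,2)$ and bond dimensions $(2,2,2)$. This tuple is admissible. However, the bond dimensions $(2,2,1)$ already represent every $2\times2\times2$ tensor: put the tensor at the vertex between the two nontrivial bonds, and identity matrices at the other vertices. Thus admissibility does not imply minimality.
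\end{example}

\begin{example}
Take a $3$-regular graph with no cycle of length less than $13$, with physical dimension $2$ at every vertex, and with bond dimensions at most $8$. By Theorem \ref{thm:girth}, these are minimal if and only if $r_e\le2r_{e'}r_{e''}$ whenever $e,e',e''$ are the three edges at a vertex. The number of vertices plays no role.
\end{example}

\subsection{Related work}
Tensor network ranks on general graphs were studied by Ye and Lim \cite{YL18}. On a tree they are ranks of flattenings. With cycles there is no such description, and the set of representable tensors need not be closed \cite{LQY12}.

Information on minimality can be extracted from the dimension of this set. Bernardi, De Lazzari, and Gesmundo \cite{BDG23} bounded the dimension from above, showed that inadmissible bonds can be reduced, and computed the dimension in the \textit{supercritical} range, where each physical dimension is at least the product of the adjacent bond dimensions. Outside that range, Bernardi and Gesmundo \cite{BG26} described the triangle networks with one physical dimension equal to $2$. Cheng \cite{Che26} computed the differential of the contraction map at weighted graph states, where all physical and bond dimensions are equal, and obtained the expected dimension in that setting for a list of periodic lattices.

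Flows enter the subject through the quantum max-flow problem of Cui, Freedman, Sattath, Stong, and Minton \cite{CFSSM16}, whose routing construction we use. They also govern the moments of random tensor networks \cite{Has17,FLN24}. Xu, Fu, Qiao, and Tao \cite{XFQT26} study norms of Gaussian networks whose edges have a common dimension. For unequal dimensions, the iterated Khintchine inequality \cite{BLNvH25} bounds these norms up to logarithmic factors. We need, and prove, a bound without such factors.

The closest earlier work is \cite{JSV25}, which extends the theorem of Carlini and Kleppe \cite{CK11} from stars to trees. We recall it in Section \ref{sec:trees}.

\subsection{Tensor networks}
Throughout, $\Bbbk$ is an infinite field and $G=(V,E)$ is a connected simple graph on $V=\{1,\dots,d\}$, with $d\ge2$. Its \textit{girth} is the length of a shortest cycle, and is infinite for a tree. Each vertex $i$ has a fixed physical dimension $n_i\ge1$, and each edge $e=ij$ has a bond dimension $r_e=r_{ij}\ge1$. We put $r_{ij}=1$ for distinct nonadjacent vertices. All tensor indices start at $0$.

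A \textit{local tensor} at $i$ is an element $T_i\in\Bbbk^{n_i}\otimes\bigotimes_{j\in\nb(i)}\Bbbk^{r_{ij}}$. We write $T_i^{(j)}$ for its flattening with rows indexed by the bond $ij$. The \textit{contraction map} $g$ sends $(T_1,\dots,T_d)$ to the tensor with entries
\begin{equation}\label{eq:contraction}
T(x)=\sum_{(y_e)_{e\in E}}\ \prod_{i\in V}T_i\bigl(x_i,(y_e)_{e\ni i}\bigr),
\qquad 0\le x_i<n_i,\quad 0\le y_e<r_e .
\end{equation}
Its image $\TN(G,\br)$ is irreducible in the Zariski topology. Padding with zeros gives $\TN(G,\bs)\subseteq\TN(G,\br)$ whenever $\bs\le\br$ componentwise.

The \textit{legs} of a set $S\subseteq V$ are the physical indices of its vertices and the edges leaving it. The product of their dimensions is
\[
N_S=\prod_{i\in S}n_i\prod_{i\in S,\ j\notin S}r_{ij}.
\]
In particular, $N_i=N_{\{i\}}$ is the number of entries of $T_i$. The tuple $\br$ is \textit{admissible} if
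\begin{equation}\label{eq:admissible}
r_{ij}\le n_i\prod_{k\in\nb(i)\setminus\{j\}}r_{ik}
\qquad\text{for all }i\in V,\ j\in\nb(i).
\end{equation}
Since $N_{\{i,j\}}=N_iN_j/r_{ij}^2$, this inequality is equivalent to $N_j\le N_{\{i,j\}}$.

\subsection{Contributions}
Write $\br-\one_e$ for the tuple obtained by lowering $r_e$ by one.

\begin{definition}[Minimal bond dimensions]
The tuple $\br$ is \emph{minimal for} $T\in\TN(G,\br)$ if $T\notin\TN(G,\bs)$ for all $\bs\le\br$ with $\bs\ne\br$. Let $\TN^\circ(G,\br)$ be the set of such $T$.
\begin{itemize}
\item We call $\br$ \emph{minimal} if $\TN^\circ(G,\br)\ne\emptyset$.
\item We call $\br$ \emph{generically minimal} if, for every edge $e$ with $r_e\ge2$, some polynomial vanishes on $\TN(G,\br-\one_e)$ but not on all of $\TN(G,\br)$.
\end{itemize}
\end{definition}

In the second case, irreducibility shows that $\TN^\circ(G,\br)$ contains a Zariski open dense subset of $\TN(G,\br)$. We study the two questions of \cite{JSV25} without assuming that $G$ is a tree.
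\begin{enumerate}[label=Q\arabic*]
\item \textbf{Minimality:} Which tuples are minimal?
\item \textbf{Genericity:} Which tuples are generically minimal?
\end{enumerate}

Our first main result, Theorem \ref{thm:girth}, gives exact answers when the cycles are long. If all $n_i\ge n\ge2$, all $r_e\le R$, and $\girth(G)>4\lceil\log_nR\rceil$, then minimality, generic minimality, and admissibility are equivalent. The constant $4$ cannot be replaced by a constant below $2$. The general form of the theorem allows $n_i=1$ and contains the case of trees.

Our second main result, Theorem \ref{thm:cut}, has no restriction on the graph or the dimensions. It uses the smallest ratio $\kappa(\br)=\min N_S/N_i$, taken over all $i\in S$ such that $S$ has at least two vertices and lies in one $2$-edge-connected component of $G$. We prove
\begin{align*}
\br\text{ minimal}&\ \Longrightarrow\ \br\text{ admissible and }\kappa(\br)\ge2^{-d-|E|},\\
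\br\text{ generically minimal}&\ \Longleftarrow\ \br\text{ admissible and }\kappa(\br)\ge C_d,
\end{align*}
the second implication in characteristic zero, with an explicit $C_d=\exp(O(d^2\log d))$. On a tree $\kappa(\br)=\infty$, so the two conditions coincide. In general the theorem leaves the range between the two constants undecided, and no threshold on $\kappa$ can decide it (Example \ref{ex:window}). It does determine exactly the possible growth rates of minimal tuples in characteristic zero (Corollary \ref{cor:cone}).

\subsection{Outline}
Section \ref{sec:trees} recalls the tree case and uses it to split a network at its bridges. Section \ref{sec:girth} treats large girth by an algebraic argument. Section \ref{sec:cut} treats arbitrary graphs using flows and random local tensors. Section \ref{sec:practical} applies both results to the reduction of bond dimensions.

\section{The characterisation for trees}\label{sec:trees}

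\begin{theorem}[{\cite[Theorems 3.9 and 3.11]{JSV25}}]\label{thm:tree}
Let $G$ be a tree. The tuple $\br$ is minimal for $T=g(T_1,\dots,T_d)\ne0$ if and only if every $T_i^{(j)}$ has rank $r_{ij}$. The set $\TN^\circ(G,\br)$ is open and dense in $\TN(G,\br)$ if $\br$ is admissible, and is empty otherwise.
\end{theorem}

The necessity argument works on any graph. If \eqref{eq:admissible} fails, then $T_i^{(j)}$ has fewer columns than rows. We may absorb this matrix into $T_j$ and leave an identity matrix at $i$. Hence the substitution
\begin{equation}\label{eq:reduce}
r_{ij}\leftarrow n_i\prod_{k\in\nb(i)\setminus\{j\}}r_{ik}
\end{equation}
lowers $\br$ without changing $\TN(G,\br)$; see also \cite[Lemma 4.2]{BDG23}. So minimal tuples are always admissible.

The sufficiency argument still applies to \textit{bridges}, the edges that lie on no cycle. Deleting all bridges leaves the $2$-edge-connected components of $G$, which we call \textit{pieces}. We regard a piece $B$ as a network by merging each incident bridge into the physical index of its endpoint. This does not change $N_S$ for $S\subseteq B$. Let $T_B$ be the contraction of the local tensors in $B$.

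\begin{proposition}[Splitting at bridges]\label{prop:bridges}
The tuple $\br$ is minimal for $T=g(T_1,\dots,T_d)\ne0$ if and only if, for every piece $B$, the restriction $\br|_B$ is minimal for $T_B$ and the flattening of $T_B$ along each incident bridge $e$ has rank $r_e$.
\end{proposition}

\begin{proof}
\textbf{Necessity.} A smaller representation of $T_B$ gives a smaller representation of $T$. If $T_B$ has rank $m<r_e$ along a bridge $e$, then $m\ge1$, and inserting a suitable projection of rank $m$ on $e$ does not change $T$. Factoring it through $\Bbbk^m$ lowers $r_e$.

\textbf{Sufficiency.} The pieces and bridges form a tree. Contracting everything on one side of a bridge $e$ gives a linear map from $\Bbbk^{r_e}$ to the physical space of that side. As in \cite[Lemma 3.1]{JSV25}, all these maps are injective, by induction from the leaves: each is an injective flattening of some $T_B$, followed by a tensor product of injective maps. Hence $T$ has rank $r_e$ across $e$.

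Take another representation of $T$, with bond dimensions $\bs\le\br$, and mark its data by primes. Then $s_e=r_e$ on every bridge. For a piece $B$, let $P_e$ be the map from the far side of an incident bridge $e$, and let $L_e$ be a left inverse of $P_e$. We have
\[
\Bigl(I\otimes\bigotimes_eP_e\Bigr)T_B=T=\Bigl(I\otimes\bigotimes_eP'_e\Bigr)T'_B,
\quad\text{so}\quad
T_B=\Bigl(I\otimes\bigotimes_eL_eP'_e\Bigr)T'_B .
\]
Absorbing each $L_eP'_e$ into a local tensor gives $T_B\in\TN(B,\bs|_B)$. Thus $\bs|_B=\br|_B$ for all $B$, and $\bs=\br$.
\end{proof}

\section{The main result on graphs of large girth}\label{sec:girth}
Inside a piece, the usual rank bounds for flattenings can be useless. For example, on an expander with large bonds and small physical dimensions, the product of the bond dimensions across each cut exceeds the shorter side of the flattening. We will instead find a determinant on a tree-shaped neighbourhood of each edge, and show that it is an algebraic function of the full tensor. The required radius is the following quantity.

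\begin{definition}[Saturation depth]
For adjacent vertices $u,v$, define
\[
\rho_0^{uv}=1,\qquad
\rho_{t+1}^{uv}=\min\Bigl\{r_{uv},\ n_u\prod_{w\in\nb(u)\setminus\{v\}}\rho_t^{wu}\Bigr\}.
\]
The \emph{saturation depth} $h(\br)$ is the least $t$ such that $\rho_t^{uv}=r_{uv}$ for all ordered pairs of adjacent vertices, or $\infty$ if there is no such $t$.
\end{definition}

\begin{lemma}[Depth of admissible tuples]\label{lem:depth}
Let $\br$ be admissible. If $G$ is a tree, then $h(\br)<\infty$. On any graph, if all $n_i\ge n\ge2$ and all $r_e\le R$, then $h(\br)\le\lceil\log_nR\rceil$.
\end{lemma}

\begin{proof}
If $\rho_t^{wu}=r_{wu}$ for all $w\in\nb(u)\setminus\{v\}$, then $\rho_{t+1}^{uv}=r_{uv}$ by \eqref{eq:admissible}. Induction from the leaves gives the first claim. For the second, we show $\rho_t^{uv}\ge\min\{r_{uv},n^t\}$ by induction on $t$. Either the case just considered applies, or some $\rho_t^{wu}<r_{wu}$. Then $\rho_t^{wu}\ge n^t$, so $\rho_{t+1}^{uv}\ge\min\{r_{uv},n^{t+1}\}$.
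\end{proof}

Call $T_i$ \textit{normalised} if $T_i(0,\dots,0)=1$ and every entry with physical index $0$ and exactly one nonzero bond index vanishes. This is the gauge condition of the loop calculus of Chertkov and Chernyak \cite{CC06}. Tuples of normalised tensors form an affine space $\mathcal X(\br)$, and padding with zeros embeds $\mathcal X(\bs)$ in $\mathcal X(\br)$ for $\bs\le\br$.

\begin{lemma}[Normalisation]\label{lem:normalise}
For any tuple $\bs$, a homogeneous polynomial $q$ that vanishes on $g(\mathcal X(\bs))$ vanishes on $\TN(G,\bs)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the map from $\Bbbk^d\times\prod_e\mathrm{GL}_{s_e}\times\mathcal X(\bs)$ to the space of all tuples of local tensors defined as follows. It multiplies $T_i$ by a scalar $\lambda_i$ and, on each edge $e$, applies $A_e$ at one end and $A_e^{-\top}$ at the other. This only rescales the contraction, so $q\circ g\circ\Phi=0$.

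Consider the point where $\lambda_i=1$, $A_e=I$, and $T_i(0,\dots,0)$ is the only nonzero entry of $T_i$. Varying $\lambda_i$ changes that entry. For $a\ne0$, varying the $(a,0)$ or the $(0,a)$ entry of $A_e$ changes, at one or the other end of $e$, exactly the entry whose only nonzero index is $y_e=a$. All remaining entries are free coordinates on $\mathcal X(\bs)$. So the differential of $\Phi$ is surjective at this point. Therefore $\Phi$ is dominant, and $q\circ g=0$.
\end{proof}

In the next three lemmas, assume that $h=h(\br)$ satisfies $1\le h<\infty$ and $\girth(G)>4h$. The vertices at distance at most $h$ from $v$ then induce a tree $B_v$. Let $\Theta_v$ be the contraction of the local tensors in $B_v$, with every bond leaving $B_v$ fixed at index $0$. We regard the entries of $\Theta_v$ and of $T=g(T_1,\dots,T_d)$ as polynomials on $\mathcal X(\br)$. The polynomial $T(0)$ has constant term $1$. Define two fields of rational functions:
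\[
\mathcal K=\Bbbk\bigl(T(x)/T(0):\text{all }x\bigr),\qquad
\mathcal L=\Bbbk\bigl(\text{entries of }\Theta_v:v\in V\bigr).
\]
The next lemma combines the injectivity propagation of \cite{JSV25} with the interpolation identity behind cross approximation \cite{OT10}.

\begin{lemma}[Reconstruction from neighbourhoods]\label{lem:reconstruct}
We have $\mathcal K\subseteq\mathcal L$. For every edge $e$ with $r_e\ge2$, the field $\mathcal L$ contains a nonzero polynomial $f_e$ that vanishes on $\mathcal X(\br-\one_e)$.
\end{lemma}

\begin{proof}
Write $\delta$ for the basis vector with all indices $0$, in any space. Define matrices with $r_{uv}$ rows by
\[
M_0^{uv}=\delta,\qquad
M_{t+1}^{uv}=T_u^{(v)}\Bigl(I_{n_u}\otimes\bigotimes_{w\in\nb(u)\setminus\{v\}}M_t^{wu}\Bigr).
\]
Normalisation gives $T_u^{(v)}\delta=\delta$. By induction, every column of $M_t^{uv}$ is a column of $M_{t+1}^{uv}$.

We claim that $M_t^{uv}$ has generic rank $\rho_t^{uv}$ for $t\le h$. Suppose this holds for some $t<h$. The tensor product in the recursion does not involve $T_u$, because the girth exceeds $h$. For a generic choice of the other local tensors, its column space $W$ contains $\delta$ and has dimension $n_u\prod_w\rho_t^{wu}$. Row $0$ of $T_u^{(v)}$ takes the value $1$ on $\delta$, while the other rows are arbitrary functionals vanishing on $\delta$. The generic rank on $W$ is therefore $1+\min\{r_{uv}-1,\dim W-1\}=\rho_{t+1}^{uv}$.

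We can thus select $r_{uv}$ columns of $M_h^{uv}$ forming a square matrix $P_{uv}$ whose determinant is a nonzero polynomial. The tensor $\Theta_v$ is obtained from $T_v$ by applying $(M_h^{uv})^\top$ on each bond $uv$. Applying $P_{uv}^\top$ instead gives a subtensor $\widetilde T_v$ of $\Theta_v$. The entries of $H_{uv}=P_{uv}^\top P_{vu}$ are also entries of $\Theta_v$, since the columns of $M_{h-1}^{wv}$ occur in $M_h^{wv}$. Now
\[
P_{vu}H_{uv}^{-1}P_{uv}^\top=I .
\]
Hence contracting the tensors $\widetilde T_v$, with $H_{uv}^{-1}$ inserted on each edge, gives $T$. This proves $\mathcal K\subseteq\mathcal L$.

For $e=uv$, take $f_e=\det H_{uv}$. On $\mathcal X(\br-\one_e)$ the last row of $P_{uv}$ is zero, so $f_e$ vanishes there.
\end{proof}

\begin{lemma}[Shortest connections]\label{lem:steiner}
Let $S$ be a nonempty set of vertices of $B_v$, and let $\tau(S)$ be the smallest subtree of $B_v$ containing $S$. Every other connected subgraph of $G$ containing $S$ has more edges than $\tau(S)$.
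\end{lemma}

\begin{proof}
Let $F$ be a connected subgraph containing $S$ with the fewest edges. It is a tree whose leaves lie in $S$. If it lies in $B_v$, it equals $\tau(S)$.

Otherwise, let $F'$ consist of a component of $F-B_v$ together with the edges of $F$ joining that component to $B_v$. Then $F'$ is a tree that meets $B_v$ exactly in its $m\ge2$ leaves. Any two of these are joined in $B_v$ by a path of length at most $2h$, so their distance in $F'$ exceeds $2h$. A closed walk around $F'$ uses each edge twice and visits all its leaves. Hence $F'$ has more than $mh$ edges. Replacing $F'$ by the $m$ paths in $B_v$ from its leaves to $v$ gives a connected subgraph containing $S$ with fewer edges, a contradiction.
\end{proof}

To recover the neighbourhoods from $T$, we use cumulants as coordinates on tensors, as in \cite{SZ13}.

\begin{lemma}[Algebraic dependence]\label{lem:algebraic}
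The field $\mathcal L$ is algebraic over $\mathcal K$.
\end{lemma}

\begin{proof}
For a physical multi-index $x$, let $\supp x=\{i:x_i\ne0\}$. Let $x|_I$ agree with $x$ on $I$ and be zero elsewhere. Call $x\ne0$ \textit{local} if its support lies in some $B_v$. In that case put $\tau(x)=\tau(\supp x)$, which is independent of $v$ by Lemma \ref{lem:steiner}. Let $\alpha(x)$ be the sum of the terms of \eqref{eq:contraction} in which $y_e\ne0$ exactly on the edges of $\tau(x)$.

Introduce a variable $\varepsilon_e$ for each edge. At one chosen end of $e$, multiply all entries with $y_e\ne0$ by $\varepsilon_e$. This substitution preserves normalisation, and we indicate it by a superscript $\varepsilon$. For a subgraph $F$, write $\varepsilon^F$ for the product of its edge variables.

In a nonzero term of $\Theta_v(x)$, the edges with $y_e\ne0$ form a forest. By normalisation, all leaves of this forest lie in $\supp x$. Consequently $\Theta_v^\varepsilon(0)=1$ and
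\begin{equation}\label{eq:forest}
\Theta_v^\varepsilon(x)=\sum_{\mathcal P}\ \prod_{I\in\mathcal P}\varepsilon^{\tau(I)}\alpha(x|_I),
\end{equation}
where $\mathcal P$ runs over the partitions of $\supp x$ for which the trees $\tau(I)$ are pairwise vertex-disjoint. In particular, $\mathcal L$ is contained in the field $\mathcal L'$ generated by the $\alpha(x)$ with $x$ local.

Define the \textit{cumulants} $c(x)\in\mathcal K$, for $x\ne0$, recursively by
\[
\frac{T(x)}{T(0)}=\sum_{\mathcal P}\ \prod_{I\in\mathcal P}c(x|_I),
\]
where $\mathcal P$ now runs over all partitions of $\supp x$. If a tensor is a product of tensors on disjoint sets of vertices, then $c(x)=0$ unless $\supp x$ lies in one of the sets, in which case it is the cumulant of that factor. Indeed, these values solve the recursion.

Since $T^\varepsilon(0)=1$ at $\varepsilon=0$, each $c^\varepsilon(x)$ is a power series in the $\varepsilon_e$ whose coefficients are polynomials on $\mathcal X(\br)$. Setting $\varepsilon_e=0$ outside a set $F\subseteq E$ makes $T^\varepsilon$ a product over the components of $(V,F)$. So the edges occurring in any monomial of $c^\varepsilon(x)$ connect $\supp x$. For local $x$, Lemma \ref{lem:steiner} gives
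\begin{equation}\label{eq:leading}
c^\varepsilon(x)=\varepsilon^{\tau(x)}\beta(x)+\text{terms of higher total degree in }\varepsilon
\end{equation}
for some polynomial $\beta(x)$. To compute $\beta(x)$, we may set $\varepsilon_e=0$ outside a tree $B_v$ containing $\supp x$. Then $c^\varepsilon(x)$ becomes a cumulant of $\Theta_v^\varepsilon$. By \eqref{eq:forest}, $\beta(x)-\alpha(x)$ is a polynomial in the $\alpha(x|_I)$ with $\emptyset\ne I\subsetneq\supp x$. Induction on the support shows that the $\beta(x)$ also generate $\mathcal L'$.

Choose a transcendence basis $\beta(x^1),\dots,\beta(x^m)$ of $\mathcal L'$. Suppose that a nonzero polynomial $Q$ satisfies $Q(c(x^1),\dots,c(x^m))=0$. The same relation then holds for the $c^\varepsilon(x^k)$. Give the $k$th variable weight equal to the number of edges of $\tau(x^k)$, and let $Q_0\ne0$ be the part of $Q$ of lowest weight. Set all $\varepsilon_e$ equal and use \eqref{eq:leading}. The lowest order gives $Q_0(\beta(x^1),\dots,\beta(x^m))=0$, a contradiction. Thus $\mathcal K$ has transcendence degree at least $m$. Since $\mathcal K\subseteq\mathcal L\subseteq\mathcal L'$, the lemma follows.
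\end{proof}

\begin{theorem}[Minimality for large girth]\label{thm:girth}
Let $\Bbbk$ be any infinite field. If $h(\br)<\infty$ and $\girth(G)>4h(\br)$, then $\br$ is generically minimal.

In particular, suppose that $G$ is a tree, or that all $n_i\ge n\ge2$, all $r_e\le R$, and $\girth(G)>4\lceil\log_nR\rceil$. Then $\br$ is minimal if and only if it is admissible, and in that case it is generically minimal.
\end{theorem}

\begin{proof}
If $h(\br)=0$, all bond dimensions are $1$ and there is nothing to prove. Otherwise, fix $e$ with $r_e\ge2$. By Lemmas \ref{lem:reconstruct} and \ref{lem:algebraic}, $f_e$ is nonzero and algebraic over $\mathcal K$. Clearing denominators in its minimal polynomial gives an identity
\[
q_0(T)+q_1(T)f_e+\dots+q_m(T)f_e^m=0\quad\text{on }\mathcal X(\br),
\]
where the $q_k$ are homogeneous polynomials and $q_0(T)$ is not identically zero. So $q_0$ does not vanish on all of $\TN(G,\br)$. On $\mathcal X(\br-\one_e)$ we have $f_e=0$, and hence $q_0(T)=0$. By Lemma \ref{lem:normalise}, $q_0$ vanishes on $\TN(G,\br-\one_e)$.

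The second statement follows from Lemma \ref{lem:depth} and the necessity of admissibility.
\end{proof}

\begin{remark}
Take a cycle of length $2k\ge4$ with all physical dimensions $n\ge2$ and all bond dimensions $R=n^k$. This tuple is admissible, and the girth is $2\log_nR$. Since $N_V=n^{2k}<n^{2k+1}=N_i$, Proposition \ref{prop:necessary} below shows that it is not minimal. The girth bound is therefore optimal up to a factor of two.
\end{remark}

\section{The main result on arbitrary graphs}\label{sec:cut}
Admissibility compares a vertex with the adjacent pairs containing it. When short cycles are present, larger sets must be considered too.

\begin{definition}[Cut ratio]
The \emph{cut ratio} $\kappa(\br)$ is the minimum of $N_S/N_i$ over all $i\in S$ such that $|S|\ge2$ and $S$ is contained in one piece of $G$. For a tree, $\kappa(\br)=\infty$.
\end{definition}

We begin with the necessary condition. It uses the routing construction of \cite{CFSSM16}.

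\begin{lemma}[Routing]\label{lem:routing}
Let $i\in S\subseteq V$, and let $q\ge2$ be an integer. Suppose each leg $\ell$ of $S$ has dimension at most $q^{c_\ell}$, with $c_\ell$ an integer. Give the edges inside $S$ integers $b_e\ge0$ such that
\begin{equation}\label{eq:routing}
\sum_{e\text{ between }A\text{ and }S\setminus A}b_e\ \ge\sum_{\ell\text{ leg of }S\text{ at }S\setminus A}c_\ell
\qquad\text{whenever }i\in A\subseteq S .
\end{equation}
Then every tensor on the legs of $S$ is a contraction of local tensors in $S$ with inner bond dimensions $q^{b_e}$.
\end{lemma}

\begin{proof}
Join the legs to a common sink, with capacities $c_\ell$. By \eqref{eq:routing} and the integral max-flow min-cut theorem, there are $c_\ell$ paths from $i$ to each leg $\ell$, with at most $b_e$ paths in total using $e$. Pad the given tensor with zeros so that leg $\ell$ has space $(\Bbbk^q)^{\otimes c_\ell}$, and place it at $i$. Carry each factor $\Bbbk^q$ along its path by identity matrices. At each leg, discard the padded coordinates.
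\end{proof}

\begin{proposition}[Cut inequalities]\label{prop:necessary}
If $\br$ is minimal, then $N_i\le2^{d+|E|}N_S$ for all $i\in S\subseteq V$. If, in addition, all physical and bond dimensions are powers of one integer $q\ge2$, then $N_i\le N_S$.
\end{proposition}

\begin{proof}
Give each physical index or edge of dimension $m$ the weight $c=\lceil\log_2m\rceil$. Let $\varphi(S)$ be the total weight of the legs of $S$, plus the number of edges inside $S$ with $r_e\ge2$. Choose $S\ni i$ minimising $\varphi$, and suppose that $\varphi(S)<\varphi(\{i\})$.

For $i\in A\subseteq S$, the inequality $\varphi(A)\ge\varphi(S)$ says that the weight of the edges between $A$ and $S\setminus A$ exceeds the right side of \eqref{eq:routing} by at least the number of these edges with $r_e\ge2$. So \eqref{eq:routing} holds with $q=2$ and $b_e=\max\{c_e-1,0\}$. By Lemma \ref{lem:routing}, the substitution
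\begin{equation}\label{eq:cutreduce}
r_e\leftarrow2^{\lceil\log_2r_e\rceil-1}\qquad\text{for all }e\text{ inside }S\text{ with }r_e\ge2
\end{equation}
does not change $\TN(G,\br)$. It strictly lowers these bonds. There is at least one of them, since otherwise every leg of $\{i\}$ of positive weight would be a leg of $S$. This contradicts minimality. Hence, for every $S\ni i$,
\[
\log_2N_i\le\varphi(\{i\})\le\varphi(S)\le\log_2N_S+d+|E| .
\]

For the second claim, use the weights $c=\log_qm$. Choose $S\ni i$ inclusion-minimal among the minimisers of $N_S$, and suppose that $N_S<N_i$. Then $N_A\ge qN_S$ whenever $i\in A\subsetneq S$, and some edge inside $S$ has positive weight. Therefore \eqref{eq:routing} holds with $b_e=c_e-1$ on that edge and $b_e=c_e$ on the others. Again $\br$ is not minimal.
\end{proof}

For sufficiency, we study the differential of $g$ at random complex local tensors. A \textit{Gaussian tensor} has independent standard complex Gaussian entries. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean norm of a tensor.

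The first tool is a version, for several modes, of Buchholz's estimate for pairings \cite{Buc01}. Let $M$ be a complex tensor with modes indexed by $P\cup\{\src,\snk\}$. For $A\subseteq P$, let $M_A$ be the flattening that separates $A\cup\{\src\}$ from the other modes. Fix $p\ge1$. Place $M$ at the even positions of $\mathbb Z/2p$ and $\overline M$ at the odd positions. Identify a permutation $\sigma$ of $\mathbb Z/p$ with the matching whose pairs are $\{2a,2\sigma(a)+1\}$. The identity and the cycle $\gamma:a\mapsto a-1$ match neighbouring positions; we call these matchings \textit{regular}. For a family $\pi=(\pi_x)_{x\in P}$ of permutations, put $\pi_\src=\mathrm{id}$ and $\pi_\snk=\gamma$. Let $W(\pi)$ be the number obtained by contracting each mode $x$ along $\pi_x$.

\begin{lemma}[Pairings]\label{lem:pairings}
For every $\pi$, we have $|W(\pi)|\le\max_{A\subseteq P}\tr\bigl((M_AM_A^*)^p\bigr)$.
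\end{lemma}

\begin{proof}
The traces on the right are the values of $W$ on families of regular matchings. We show that such a family maximises $|W|$. We may assume that $p\ge2$ and that the maximum is positive.

For a half-cycle $I=\{a,\dots,a+p-1\}$, the reflection $\theta(z)=2a-1-z$ exchanges $I$ with its complement and reverses parity. Given a matching $\sigma$, form $\sigma^I$ by keeping the pairs inside $I$, adding their reflections, and matching each remaining $z\in I$ with $\theta(z)$. This operation fixes both regular matchings. Apply it in all modes at once. The Cauchy--Schwarz inequality for the contractions of the two halves gives
\[
|W(\pi)|^2\le W(\pi^I)\,W(\pi^{I^c}).
\]
So if $\pi$ is a maximiser, then so is $\pi^I$.

It suffices to make one matching $\sigma$ regular by such operations, since the modes can then be treated in turn. The half-cycles $\{0,\dots,p-1\}$ and $\{1-p,\dots,0\}$ meet only in $0$, so one of them omits the partner of $0$. Using it, we match $0$ with a neighbour. Now suppose that $\{a,\dots,a+2m-1\}$ is matched in consecutive pairs, and take $I=\{a,\dots,a+p-1\}$. If $2m\ge p$, then $\sigma^I$ is regular. Otherwise $\sigma^I$ has such an interval of length $4m$, and we repeat.
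\end{proof}

Next, give each pair of distinct elements of a set $U\cup\{\src,\snk\}$ a bond dimension $m_{xy}\ge1$. Place independent Gaussian tensors, without physical indices, at the $k$ vertices of $U$. Their contraction is a matrix $X$ from the bonds at $\src$ to the bonds at $\snk$, in which the bond $\src\snk$ acts as an identity factor. Let $F=\prod m_{xy}$, the product over all unordered pairs. Let $\mu$ be the smallest product of the bond dimensions across a cut separating $\src$ from $\snk$.

\begin{proposition}[Norm of a Gaussian network]\label{prop:norm}
We have $\EE\|X\|^2\le K_kF/\mu$, where $K_0=1$ and $K_k=\bigl(\eu^{15}(2k)^{3k}\bigr)^k$ for $k\ge1$.
\end{proposition}

\begin{proof}
We use induction on $k$. For $k=0$, $X$ is an identity matrix and $F=\mu$. Let $k\ge1$. We may assume $m_{\src\snk}=1$, as this changes neither $\|X\|$ nor $F/\mu$. Put $p=\lfloor\log\mu\rfloor+1$, with natural logarithms. We will average first over the tensors in a nonempty set $P\subseteq U$, chosen below.

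\textbf{Conditioning.} Contract the tensors outside $P$. This gives a tensor $M$ with one mode for each vertex of $\bar P=P\cup\{\src,\snk\}$, in which each bond inside $\bar P$ is an identity factor. We have $\EE\|M\|_2^2=F$.

For $A\subseteq P$, merge $A$ into $\src$ and $P\setminus A$ into $\snk$. The resulting network has minimum cut at least $\mu$. Its matrix is $M_A$, apart from a vector factor of squared norm $m_{xy}$ for each bond inside a merged terminal. By induction, $\EE\|M_A\|^2\le K_{k-|P|}F/\mu$. Hence
\[
Z=F^{-1}\max\Bigl\{\|M\|_2^2,\ \mu\max_A\|M_A\|^2\Bigr\}
\quad\text{satisfies}\quad \EE Z\le3^{|P|}K_{k-|P|}.
\]

Wick's formula gives $\EE\bigl[\tr((XX^*)^p)\mid M\bigr]=\sum_\pi W(\pi)$. We bound each term in two ways. First, by Lemma \ref{lem:pairings},
\[
|W(\pi)|\le\|M\|_2^2\max_A\|M_A\|^{2p-2}\le\mu(ZF/\mu)^p .
\]
Second, let $\dist(\sigma,\sigma')$ be $p$ minus the number of cycles of $\sigma^{-1}\sigma'$. This is a metric on permutations. The identity factor of a bond $xy$ inside $\bar P$ contributes exactly $m_{xy}^{p-\dist(\pi_x,\pi_y)}$ to $W(\pi)$. The remaining factor $M'$ of $M$ contributes at most $\|M'\|_2^{2p}$ in absolute value, by Cauchy--Schwarz. Therefore
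\[
|W(\pi)|\le\mu(ZF/\mu)^p\,\omega(\pi),\qquad
\omega(\pi)=\mu^{p-1}\prod_{\{x,y\}\subseteq\bar P}m_{xy}^{-\dist(\pi_x,\pi_y)} .
\]
Put $\Sigma_P=\sum_\pi\min\{1,\omega(\pi)\}$. The conditional Jensen inequality and $\mu^{1/p}\le\eu$ yield
\[
\EE\|X\|^2\le\eu\,3^{|P|}\,\Sigma_P^{1/p}\,K_{k-|P|}\,F/\mu .
\]
It remains to find $P\ne\emptyset$ with $\Sigma_P^{1/p}\le\bigl(\eu^{12}(2k)^{3k}\bigr)^{|P|}$.

\textbf{Counting permutations.} Let $\xi(\sigma)=\dist(\mathrm{id},\sigma)+\dist(\sigma,\gamma)-(p-1)\ge0$. For a Gaussian $p\times p$ matrix $Y$, Wick's formula gives $\EE\tr((YY^*)^p)=p^{p+1}\sum_\sigma p^{-\xi(\sigma)}$. The unit sphere of $\mathbb C^p$ has a $\frac14$-net with at most $9^{2p}$ points, and $\|Y\|\le2\max|\langle Ya,b\rangle|$ over $a,b$ in this net. Thus $\EE\|Y\|^{2p}\le4^p9^{4p}p!$, and
\begin{equation}\label{eq:count}
\sum_\sigma p^{-\xi(\sigma)}\le(4\cdot9^4)^p\le\eu^{11p}.
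\end{equation}

\textbf{Choice of $P$.} Decompose a maximum flow for the capacities $\log m_{xy}$ into simple paths from $\src$ to $\snk$, of total weight $\log\mu$. Let $f_x$ be the total weight of the paths through $x\in U$. Number $U$ so that $f_1\ge\dots\ge f_k$, and put $\eta_j=\sum_{x>j}f_x$. Then $\eta_0\ge\log\mu$ and $\eta_k=0$. Let $L=2+k\log p$.

Suppose first that $1+\eta_{j-1}<L(1+\eta_j)$ for all $1\le j\le k$. Then $p<L^k$, so $z=p^{1/k}$ satisfies $z<2+k^2\log z\le2+2k^2z^{1/3}$. This forces $z<8k^3$. Any singleton $P$ now works, since $\Sigma_P^{1/p}\le(p!)^{1/p}\le p\le(2k)^{3k}$.

Otherwise, choose $j$ with $1+\eta_{j-1}\ge L(1+\eta_j)$. Set $P=\{1,\dots,j\}$ and $\eta=\eta_j$. Then
\[
f_j-\eta=\eta_{j-1}-2\eta\ge(1+\eta)\,k\log p .
\]
The paths contained in $\bar P$ have total weight at least $\log\mu-\eta$. Those among them that pass through a given $x\in P$ have weight at least $f_j-\eta$. By the triangle inequality, the sum of the distances $\dist(\pi_x,\pi_y)$ along such a path is at least $p-1+k^{-1}\sum_x\xi(\pi_x)$, where $x$ runs over its inner vertices. Summing over the paths and using the capacity constraints gives
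\[
\log\omega(\pi)\le\eta p-(1+\eta)\log p\sum_{x\in P}\xi(\pi_x).
\]
Hence $\min\{1,\omega(\pi)\}\le\omega(\pi)^{1/(1+\eta)}\le\eu^p\prod_{x\in P}p^{-\xi(\pi_x)}$. By \eqref{eq:count}, $\Sigma_P^{1/p}\le\eu^{12|P|}$.
\end{proof}

We now set
\[
C_d=4d^4\,9^dK_{2d},\qquad
D(\br)=\sum_{i\in V}N_i-(d-1)-\sum_{e\in E}(r_e^2-1).
\]
The number $D(\br)$ is the parameter count of \cite{BDG23}.

\begin{proposition}[Rank of the differential]\label{prop:dimension}
Let $\Bbbk=\mathbb C$, and suppose that $N_S\ge\frac12C_dN_i$ whenever $i\in S\subseteq V$ and $|S|\ge2$. Then the closure of $\TN(G,\br)$ has dimension $D(\br)$. Moreover, for generic local tensors, each linear map $J_i:Z_i\mapsto g(T_1,\dots,Z_i,\dots,T_d)$ is injective.
\end{proposition}

\begin{proof}
The dimension equals the generic rank of the differential $(Z_i)_i\mapsto\sum_iJ_iZ_i$. Take independent Gaussian local tensors. Put $\lambda=C_d/2$, $\Omega=\prod_in_i\prod_er_e$, and $\widehat J_i=(N_i/\Omega)^{1/2}J_i$.

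\textbf{Expansion.} Fix $i$ and $j$, possibly equal. The matrix $\widehat J_j^*\widehat J_i$ is linear in $Q_w=T_w\otimes\overline{T_w}$ for each $w\notin\{i,j\}$. Writing $Q_w=I+(Q_w-I)$ gives
\[
\widehat J_j^*\widehat J_i=\sum_{W\subseteq V\setminus\{i,j\}}Y_W^{ij},
\]
where $W$ is the set of vertices at which $Q_w-I$ is chosen.

We use the standard decoupling inequality
\[
\EE\|\Lambda(Q_w-I)\|\le2\,\EE\|\Lambda(T_w\otimes\overline{T'_w})\|,
\]
where $\Lambda$ is linear and $T'_w$ is an independent copy of $T_w$. To verify it, note that $Q_w-I$ is the conditional expectation, given $T_w$, of
\[
T_w\otimes\overline{T_w}-T'_w\otimes\overline{T'_w}=T_+\otimes\overline{T_-}+T_-\otimes\overline{T_+},
\]
and that $T_\pm=(T_w\pm T'_w)/\sqrt2$ are independent Gaussian tensors.

Let $U=W\cup\{i,j\}$, and let $R_U$ be the product of the bond dimensions inside $U$. For $x\in U$ put $b_x=n_x\prod_{y\notin U}r_{xy}$, and write $b(A)=\prod_{x\in A}b_x$. Decoupling at every vertex of $W$ turns $Y_W^{ij}$ into
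\[
\frac{\sqrt{N_iN_j}}{N_UR_U}\,X,
\]
where $X$ is the matrix of the following Gaussian network. It has two copies $x,x'$ of each $x\in U$. Its bonds are $m_{xy}=m_{x'y'}=r_{xy}$ and $m_{xx'}=b_x$, and its terminals are $\src=i$ and $\snk=j'$. The scalar in front includes the factor $\Omega/(N_UR_U)$ obtained by summing over the indices that do not meet $U$. This network has $F=R_U^2N_U$, so Proposition \ref{prop:norm} gives
\begin{equation}\label{eq:term}
\EE\|Y_W^{ij}\|\le2^{|W|}\Bigl(\frac{K_{2d}N_iN_j}{N_U\,\mu}\Bigr)^{1/2}.
\end{equation}

\textbf{Cuts of the doubled network.} A cut is determined by the set $A\ni i$ of those $x\in U$ on the side of $\src$, and the set $B\ni j$ of those $x\in U$ with $x'$ on the side of $\snk$. Put $O=U\setminus(A\cup B)$. Let $r(\cdot,\cdot)$ denote the product of the bond dimensions between two sets. The value of the cut is
\[
\chi=r(A,U\setminus A)\,r(B,U\setminus B)\,b(A\cap B)\,b(O).
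\]
Since $N_U=b(U)$ and $N_A=b(A)\,r(A,U\setminus A)$, we obtain
\[
N_U\,\chi=N_AN_B\,b(O)^2 .
\]
Assume $W\ne\emptyset$. If $A$ or $B$ has at least two elements, the right side is at least $\lambda N_iN_j$. Otherwise $O=W$, and
\[
b(W)^2\ge\frac{N_{W\cup\{i\}}}{N_i}\cdot\frac{N_{W\cup\{j\}}}{N_j}\ge\lambda^2 .
\]
The first inequality holds because $N_{W\cup\{i\}}/N_i$ equals $b(W)\,r(W,j)/r(W,i)$ for $i\ne j$, and equals $b(W)/r(W,i)$ for $i=j$. In all cases $N_U\mu\ge\lambda N_iN_j$. Summing \eqref{eq:term} gives
\[
\EE\sum_{i,j}\bigl\|\widehat J_j^*\widehat J_i-Y_\emptyset^{ij}\bigr\|\le d^2\,3^d(K_{2d}/\lambda)^{1/2}<1 .
\]
Fix local tensors for which this sum has a value $\epsilon<1$.

\textbf{Lower bound.} We have $Y_\emptyset^{ii}=I$, so each $J_i$ is injective at this point, and hence generically. For $i<j$, the number $\langle Y_\emptyset^{ij}Z_i,Z_j\rangle$ is proportional to the inner product of $(Z_i^{(j)})^\top T_j^{(i)}$ and $(T_i^{(j)})^\top Z_j^{(i)}$. Here nonadjacent vertices are regarded as joined by a bond of dimension $1$. This number, and its conjugate $\langle Y_\emptyset^{ji}Z_j,Z_i\rangle$, vanish if
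\begin{equation}\label{eq:horizontal}
Z_i^{(j)}\bigl(T_i^{(j)}\bigr)^*=0 .
\end{equation}
Impose \eqref{eq:horizontal} for all $i<j$. For fixed $i<d$, these matrix equations all have the same trace, so they amount to at most $1+\sum_{j>i}(r_{ij}^2-1)$ linear conditions. Their solution space has dimension at least $D(\br)$, and on it
\[
\Bigl\|\sum_i\widehat J_iZ_i\Bigr\|_2^2\ge(1-\epsilon)\sum_i\|Z_i\|_2^2 .
\]
So the generic rank is at least $D(\br)$.

\textbf{Upper bound.} The hypothesis implies admissibility. At a generic point, therefore, all $J_i$ are injective and all $T_i^{(j)}$ have full row rank. Take scalars $c_i$ with sum zero, and a traceless $r_{ij}\times r_{ij}$ matrix $X_{ij}$ for each edge with $i<j$. The variation
\[
Z_i=c_iT_i+\sum_{j>i}X_{ij}\cdot T_i-\sum_{j<i}X_{ji}^\top\cdot T_i,
\]
in which each matrix acts on its own bond, lies in the kernel of the differential. We show that it vanishes only if all $c_i$ and $X_{ij}$ do. This bounds the rank by $D(\br)$.

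Contract all edges except $ij$. For each physical multi-index $x$ this leaves an $r_{ij}\times r_{ij}$ matrix $A_x$. If a matrix $H$ satisfies $\tr(HA_x)=0$ for all $x$, then $J_i(H\cdot T_i)=0$, so $H=0$. Thus the $A_x$ span the full matrix algebra. The derivative of $A_x$ along the variation is $X_{ij}A_x-A_xX_{ij}$. If the variation is zero, then $X_{ij}$ is scalar and traceless, hence zero. This holds on every edge, and then every $c_i$ is zero too.
\end{proof}

\begin{theorem}[Minimality on arbitrary graphs]\label{thm:cut}
Let $G$ be any connected simple graph on $d$ vertices, with arbitrary physical and bond dimensions.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\br$ is minimal, then $\br$ is admissible and $\kappa(\br)\ge2^{-d-|E|}$.
\item If $\Bbbk$ has characteristic zero, $\br$ is admissible, and $\kappa(\br)\ge C_d$, then $\br$ is generically minimal.
\end{enumerate}
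\end{theorem}

\begin{proof}
\textbf{Necessity.} This follows from \eqref{eq:reduce} and Proposition \ref{prop:necessary}.

\textbf{Sufficiency.} First let $\Bbbk=\mathbb C$. We verify the conditions of Proposition \ref{prop:bridges} for generic local tensors. By admissibility, every $T_i^{(j)}$ has full row rank. This settles the pieces with one vertex.

Let $B$ be a larger piece, and let $e=ij$ be an edge of $B$ with $r_e\ge2$. Lowering $r_e$ by one lowers each ratio $N_S/N_v$ by a factor of at most two. Since $C_{|B|}\le C_d$, Proposition \ref{prop:dimension} applies on $B$ to both $\br|_B$ and $\br|_B-\one_e$. The two dimensions differ by
\[
\frac{N_i}{r_e}+\frac{N_j}{r_e}-(2r_e-1)\ge1 .
\]
So $\br|_B$ is minimal for a generic $T_B$. If a bridge meets $B$ at $v$, then $T_B=J_vT_v$, where $J_v$ is injective and acts as the identity on the bridge index. Hence $T_B$ has the same rank along the bridge as $T_v$, and this rank is full.

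Thus $\TN^\circ(G,\br)$ contains the image of a dense open set of tuples of local tensors. By Chevalley's theorem, it contains a dense open subset of the closure of $\TN(G,\br)$. For each edge $e$ with $r_e\ge2$, this subset misses $\TN(G,\br-\one_e)$. So some polynomial vanishes on $\TN(G,\br-\one_e)$ but not on all of $\TN(G,\br)$.

The contraction maps have integer coefficients, so the ideals of their images are spanned by rational polynomials. We may therefore choose this polynomial over $\mathbb Q$. It then has the same two properties over every field of characteristic zero.
\end{proof}

\begin{example}
Consider a tensor ring in characteristic zero, with $d\ge3$ vertices, physical dimension $n\ge C_d$, and bond dimension $r$. Here $\kappa=\min\{n,n^{d-1}/r^2\}$. The tuple is generically minimal if $r^2\le n^{d-1}/C_d$, and is not minimal if $r^2>4^dn^{d-1}$. It is admissible for every $r$.
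\end{example}

\begin{example}\label{ex:window}
Give a $4$-cycle physical dimensions $(3,1,3,1)$ and bond dimensions $(2,2,2,2)$. It represents every $3\times3$ matrix, whereas lowering any bond forces rank at most $2$. So this tuple is minimal, with $\kappa=3/4$. The tuple in Example \ref{ex:triangle} is admissible and not minimal, with $\kappa=1$. Hence no single threshold on $\kappa$ characterises minimality among admissible tuples.
\end{example}

On the logarithmic scale, the gap between the two parts of Theorem \ref{thm:cut} disappears. Write $\partial S$ for the set of edges leaving $S$.

\begin{corollary}[Growth rates]\label{cor:cone}
Fix $G$, a field of characteristic zero, and real numbers $\nu_i,w_e\ge0$. There is a sequence of physical dimensions $\mathbf n^{(t)}$ and minimal tuples $\br^{(t)}$ with $t^{-1}\log n_i^{(t)}\to\nu_i$ and $t^{-1}\log r_e^{(t)}\to w_e$ if and only if
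\[
\nu_i+\sum_{e\ni i}w_e\le\sum_{j\in S}\nu_j+\sum_{e\in\partial S}w_e
\qquad\text{for all }i\in S\subseteq V .
\]
\end{corollary}

\begin{proof}
Necessity follows from Proposition \ref{prop:necessary}. Conversely, take $r_e^{(t)}=\lceil\exp(tw_e)\rceil$ and $n_i^{(t)}=\lceil2^dC_d\exp(t\nu_i)\rceil$. Rounding at most doubles each of the fewer than $d$ bonds at $i$. So $N_S/N_i\ge C_d$ whenever $i\in S$ and $|S|\ge2$. This includes admissibility, and Theorem \ref{thm:cut} applies.
\end{proof}

We can now summarise the answers to our two questions.
\begin{enumerate}[label=A\arabic*]
\item \textbf{Minimality:} If all $n_i\ge n\ge2$, all $r_e\le R$, and $\girth(G)>4\lceil\log_nR\rceil$, the minimal tuples are exactly the admissible ones. On any graph in characteristic zero, admissibility and $\kappa(\br)$ decide minimality unless $2^{-d-|E|}\le\kappa(\br)<C_d$.
\item \textbf{Genericity:} In all these decided cases, minimal tuples are generically minimal.
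\end{enumerate}

\section{Practical reduction of bond dimensions}\label{sec:practical}
On a tree, repeated use of \eqref{eq:reduce} removes all redundancy, and the order of the steps does not matter \cite[Section 4]{JSV25}. The same holds for large girth.

\begin{corollary}[Complete reduction for large girth]
Suppose that all $n_i\ge n\ge2$, all $r_e\le R$, and $\girth(G)>4\lceil\log_nR\rceil$. Applying \eqref{eq:reduce} at violated inequalities, in any order, leads to the same generically minimal tuple $\bu$. A tuple $\bs\le\br$ satisfies $\TN(G,\bs)=\TN(G,\br)$ if and only if $\bs\ge\bu$.
\end{corollary}

\begin{proof}
The first part follows the argument of \cite{JSV25}. Each step lowers a positive integer, so the process stops at an admissible tuple. The right side of \eqref{eq:reduce} is monotone in $\br$, so the current tuple stays above every admissible tuple that lies below $\br$. The result $\bu$ is therefore the largest such tuple. It satisfies $\TN(G,\bu)=\TN(G,\br)$, and it is generically minimal by Theorem \ref{thm:girth}.

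Every $\bs$ between $\bu$ and $\br$ represents the same set. Conversely, suppose $\bs\le\br$ represents this set. Reducing $\bs$ gives an admissible $\bu'\le\bs$ with $\TN(G,\bu')=\TN(G,\bu)$. Since $\bu'\le\bu$ and $\bu$ is minimal, we get $\bu'=\bu$.
\end{proof}

With short cycles there may be no least tuple. In Example \ref{ex:triangle}, all three permutations of $(2,2,1)$ represent the whole space, but $(1,1,1)$ does not. Minimum cuts nevertheless detect redundancy that \eqref{eq:reduce} misses.

\begin{proposition}[Reduction by minimum cuts]
On any graph, steps \eqref{eq:reduce} and at most $\sum_e\lceil\log_2r_e\rceil$ steps \eqref{eq:cutreduce} produce an admissible $\bs\le\br$ with $\TN(G,\bs)=\TN(G,\br)$ and $\kappa(\bs)\ge2^{-d-|E|}$. A step \eqref{eq:cutreduce} is found, or shown not to exist, by $d$ minimum cut computations.
\end{proposition}

\begin{proof}
Ignore the edges of dimension $1$, and let $\deg(v)$ be the remaining degree of $v$. The function in the proof of Proposition \ref{prop:necessary} is
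\[
\varphi(S)=\sum_{v\in S}\Bigl(\lceil\log_2n_v\rceil+\tfrac12\deg(v)\Bigr)+\sum_{e\in\partial S}\Bigl(\lceil\log_2r_e\rceil-\tfrac12\Bigr).
\]
This is a cut function with nonnegative capacities once every vertex is joined to a sink. So one minimum cut computation minimises it over the sets containing a given $i$.

Apply \eqref{eq:cutreduce} whenever this minimum is less than $\varphi(\{i\})$, and apply \eqref{eq:reduce} whenever admissibility fails. Both steps preserve the represented set and lower the tuple. Each step \eqref{eq:cutreduce} also lowers $\sum_e\lceil\log_2r_e\rceil$. When neither step applies, the tuple is admissible and $\varphi(\{i\})\le\varphi(S)$ for all $i\in S$. As in Proposition \ref{prop:necessary}, this gives the bound on $\kappa$.
\end{proof}

\end{document}
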